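\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Thin}{\mathsf{Thin}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf 1}
\newcommand{\kk}{\mathbf k}

\title{Reproducible Score-based Generative Modeling:\\ Dimension-Free Bounds under Minimal Assumptions}
\author{Claude}
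\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $L^2$-accurate score estimate is known to determine the law of a generated sample up to a small error. We show that, together with a random seed, it can determine the sample itself. We construct a sampler with the same output law as the standard exponential integrator and the following property. For any data distribution with finite second moment, any two score estimates with $L^2$ error $\epsilon$, run with the same seed, return \emph{exactly the same point} with probability $1-O(\epsilon)$. The constant depends neither on the dimension $d$ nor on any smoothness parameter. The running time is $\exp(O(\log^{3/2}n))$, where $n$ is the number of scalar Gaussians drawn by the usual sampler, and it becomes polynomial if a factor $n^\theta$ is allowed in the failure probability, for any fixed $\theta>0$. The exponent $3/2$ is optimal: every sampler with such a dimension-free guarantee needs $\exp(\Omega(\log^{3/2}d))$ score evaluations. The same bounds hold for autoregressive models. For product distributions the algorithm runs in almost linear time, which gives an efficient version of the noise-resistant rounding scheme of Kindler, O'Donnell, Rao and Wigderson.
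\end{abstract}

\section{Introduction}

Score-based generative modeling (SGM) \cite{Song} produces a sample in two stages. A network is trained to estimate the scores of noisy versions of the data distribution, and a sampler then combines this estimate with a random seed. The law of the output is well understood. It is close to the target whenever the estimate is accurate in $L^2$ \cite{CCL,LLT}. Chen, Lee and Lu \cite{CLL} proved this under a second moment condition alone, with a number of steps that is polylogarithmic in the smoothness or in the inverse stopping time.

Much less is known about the output as a function of the seed. Independently trained models often turn the same seed into nearly the same image \cite{Zhang,Kad}. One would like to rely on this, for example to audit a generation, to repeat it with a compressed copy of the network, or to check that a sample does not depend on a particular training set. A bound on the law says nothing about these questions. Existing pathwise bounds need regularity assumptions and typically grow exponentially with the Lipschitz constant of the score, so they give up the main advantage of the theory in \cite{CLL}.

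In this paper, we show that the assumptions of \cite{CLL} suffice for exact reproducibility. We leave the law of their sampler unchanged and alter only the way it uses the seed. Two estimates with error $\epsilon$ then give different outputs with probability $O(\epsilon)$, which is the same order as the total variation guarantee for either run alone. We also determine the cost of this property. It is far below exponential, but it is not polynomial.

\subsection{Background and Our Setting}

\paragraph*{General Framework.}
Let $P$ be the data distribution on $\RR^d$, and let $p_t$ be the density at time $t$ of the Ornstein--Uhlenbeck (OU) process
\[
dx_t=-\tfrac12x_t\,dt+dw_t,\qquad x_0\sim P.
\]
Thus $x_t\mid x_0\sim\cN(\alpha_tx_0,\sigma_t^2I_d)$, where $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. The sampler can evaluate an estimate $s(x,t)$ of $\nabla\log p_t(x)$. Its target is $p_\delta$, where $\delta$ is the early stopping time.

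\paragraph*{Time Discretization.}
Fix $\delta=t_0<\dots<t_N=T$ and let $h_k=t_k-t_{k-1}$. The exponential integrator draws $y_N\sim\cN(0,I_d)$, then draws
\begin{equation}\label{e:ei}
y_{k-1}\mid y_k\sim\cN\Big(e^{h_k/2}y_k+2(e^{h_k/2}-1)s(y_k,t_k),\ (e^{h_k}-1)I_d\Big),\qquad k=N,\dots,1,
\end{equation}
and returns $y_0$. Its trajectory consists of $n=(N+1)d$ scalar Gaussian draws. We write $\mathbf Q^s$ for the law of the trajectory.

\paragraph*{Seeds.}
A \emph{seeded sampler} is a deterministic algorithm $\cA$ that receives an oracle $s$ and a random seed $\omega$, and returns $\cA^s=\cA^s(\omega)$. We study the \emph{disagreement probability}
\[
\PP_\omega\big(\cA^s(\omega)\ne\cA^{s'}(\omega)\big).
\]
The two runs do not communicate, and neither knows the other's oracle. The seed is a table of independent random variables that is read on demand. Running times are expectations over the seed and count oracle calls and operations on real numbers.

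\subsection{Related Work}

The step count of \cite{CLL} was improved to nearly linear in $d$ by \cite{Benton}, and a sampler with polylogarithmic dependence on the accuracy was given in \cite{CCDR}. The query complexity of producing one accurate sample is now known up to logarithmic factors. It lies between $\sqrt d$ and $d$, depending on the score error \cite{XP,Settle,WZ}. All of these results concern the law of the output. Same-seed behavior has been analyzed for the probability flow ODE, under Lipschitz or convexity-type conditions \cite{BDD,CPZ}, under Sobolev conditions with a logarithmic modulus \cite{Cont}, and for linear denoisers \cite{WZP}.

Our question is an instance of \emph{correlated sampling} \cite{Broder,KT,Hol}. A race of shared exponential clocks samples from every distribution at once, with disagreement at most twice the total variation distance \cite{LE,AS}. On a space of trajectories this takes exponential time. Efficient schemes run a separate race at each step, as in diffusion-based compression \cite{Theis} and drafter-invariant decoding of language models \cite{DMS}. Over $n$ steps they can lose a factor $\sqrt n$.

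The difficulty is already present for product distributions. Building on Raz's counterexample to strong parallel repetition \cite{Raz}, Kindler et al.\ \cite{KORW} gave a randomized rounding of $\RR^d$ to $\ZZ^d$ that separates $x$ and $y$ with probability $O(\|x-y\|)$. Their scheme takes exponential time. Hopkins et al.\ \cite{HIKLY} showed that sample-optimal replicable mean estimation is computationally equivalent to tiling space with nearly optimal surface area, and recorded that no efficient construction was known.

Several of our ingredients come from earlier work. The use of Hellinger distance to analyze correlated sampling of products is from \cite{Raz,BHHRRS}, and the $\sin^2$ profile is from \cite{KORW}. Merging and resampling weighted lists along a tree is the structure of divide-and-conquer sequential Monte Carlo \cite{DCSMC}. Our random grid for a Gaussian is a smoothed form of Wilson's layered multishift coupler \cite{Wilson}. The lower bound uses the sharp threshold of random codes, which \cite{XP} introduced to diffusion lower bounds, and a recursion on oscillations in the style of Schmidt's discrepancy theorem \cite{Schmidt}. The exponent $3/2$ parallels the small ball estimate for the Brownian sheet \cite{Tal} and the error of the Gaussian version of the binary tree mechanism for private counting \cite{DNPR}.

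\subsection{Our Contributions}

Table~\ref{t:main} compares our bounds with the standard ways of using a seed.

\begin{table}[h]
\caption{Two runs with the same seed and score estimates of $L^2$ error $\epsilon$. Here $n=(N+1)d$, $\theta\in(0,1]$ is arbitrary, and $L_t$ is a Lipschitz constant for the velocity. The last row is for a small constant $\epsilon$.}
\label{t:main}
\begin{center}\small
\begin{tabular}{l|l|l|l}
Use of the seed & Guarantee & Score evaluations & Source\\\hline
Initial noise of an ODE & distance $O(\epsilon\,e^{\int L_t\,dt})$ & continuous time & \cite{BDD}\\
One race per coordinate & disagreement $O(\sqrt n\,\epsilon)$ & $N$ & Section~\ref{s:sk1}\\
One race over trajectories & disagreement $O(\epsilon)$ & exponential & \cite{KT,Hol}\\\hline
Recursive lists & disagreement $O(n^\theta\epsilon)$ & $n^{O(1/\sqrt\theta)}$ & Theorem~\ref{t:upper}\\
Recursive lists & disagreement $O(\epsilon)$ & $\exp(O(\log^{3/2}n))$ & Theorem~\ref{t:upper}\\
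Any & disagreement $O(\epsilon)$ & $\exp(\Omega(\log^{3/2}d))$ & Theorem~\ref{t:lower}
\end{tabular}
\end{center}
\end{table}

\paragraph{Upper bound.}
We give a sampler whose disagreement is proportional to the score error, with an absolute constant. It requires no regularity of the score estimates. The main new tool is a randomized operation that replaces any distribution by one with about $K$ atoms, is unbiased, and increases expected squared Hellinger distances by a factor of only $1+O(1/\log^2K)$.

\paragraph{Lower bound.}
We show that our cost is optimal up to the constant in the exponent, among all adaptive samplers with unlimited computation. At a small constant score error, an accurate sample needs $\tilde O(d)$ evaluations, while a reproducible one needs $d^{\Theta(\sqrt{\log d})}$.

\paragraph{Sequential models and product distributions.}
Both bounds extend to models given by their conditional laws. For products we obtain optimal noise-resistant rounding in time $d^{1+o(1)}$, and hence efficient replicable mean estimation with nearly optimal sample size. We know of no earlier polynomial-time algorithm for either task.

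\subsection{Notations}

We write $\gamma_d$ for the standard Gaussian density, $\|\cdot\|$ for the Euclidean norm, and $\delta_x$ for a point mass. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. The Hellinger distance is defined by $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. It satisfies $\TV\le H\le\sqrt{\KL}$ and does not increase when both measures pass through the same kernel. If $\mu\otimes\pi$ denotes the joint law of $x\sim\mu$ and $y\sim\pi_x$, expanding the square gives the chain rule
\begin{equation}\label{e:chain}
H^2(\mu\otimes\pi,\mu'\otimes\pi')=H^2(\mu,\mu')+\int H^2(\pi_x,\pi'_x)\,\sqrt{d\mu\,d\mu'}(x).
\end{equation}

\section{Main Results}

We use the two assumptions of \cite{CLL}. Our $\epsilon^2$ is their $T\epsilon_0^2$.

\begin{assumption}\label{a:score}
The estimate $s$ is \emph{$\epsilon$-accurate for $P$}, meaning that
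\[
\sum_{k=1}^Nh_k\,\EE_{p_{t_k}}\|s(x,t_k)-\nabla\log p_{t_k}(x)\|^2\le\epsilon^2.
\]
\end{assumption}

\begin{assumption}\label{a:mom}
$\EE_P\|x\|^2\le M_2$.
\end{assumption}

\subsection{Reproducible Sampling for General Distributions}

For $\epsilon,\delta\in(0,\frac12]$, we take the discretization of \cite{CLL}:
\begin{equation}\label{e:grid}
T=2+\log\frac{M_2+d}{\epsilon^2},\qquad h_k\propto\min\{t_k,1\},\qquad N=\Theta\Big(\frac{d^2(T+\log(1/\delta))^2}{\epsilon^2}\Big).
\end{equation}
The theorem allows the two runs to be trained on different data distributions.

\begin{theorem}\label{t:upper}
Use the discretization \eqref{e:grid} and let $n=(N+1)d$. For every $W\ge1$ there is a seeded sampler $\cA$ with the following properties.
\begin{enumerate}
\item For every $s$, the expected running time is $n^{O(W)}$, and $\cA^s$ has exactly the law of the output of \eqref{e:ei}.
\item Suppose that $P,P'$ satisfy Assumption~\ref{a:mom}, and that $s,s'$ are $\epsilon$-accurate for $P,P'$ respectively. Then $\KL(p_\delta\|\Law(\cA^s))\lesssim\epsilon^2$ and
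\[
\PP(\cA^s\ne\cA^{s'})\lesssim n^{C/W^2}\big(\epsilon+H(p_\delta,p'_\delta)\big).
\]
\end{enumerate}
In particular, for $P=P'$, the choice $W=\sqrt{\log n}$ gives disagreement $O(\epsilon)$ in time $\exp(O(\log^{3/2}n))$. The choice $W=\Theta(1/\sqrt\theta)$ gives disagreement $O(n^\theta\epsilon)$ in time $n^{O(1/\sqrt\theta)}$.

If $P$ and $P'$ have $C^2$ densities with $L$-Lipschitz scores, $L\ge2$, the same statements hold with $\delta=0$, step sizes $h_k\propto\min\{\max\{t_k,1/L\},1\}$, and $\log L$ in place of $\log(1/\delta)$.
\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}
\item The linear dependence on $\epsilon$ is the best possible for a sampler that is nearly exact on exact scores. The score of $\cN(c\epsilon e_1,I_d)$ is $\epsilon$-accurate for $\cN(0,I_d)$, and the two targets are $\Omega(\epsilon)$ apart in total variation.
\item Smoothness enters only through $n$, which is polylogarithmic in $L$ or $1/\delta$. For $\epsilon\ge1/\mathrm{poly}(d)$ we have $\log n=O(\log d)$ even when $L$, $1/\delta$ and $M_2$ are exponentially large in $d$.
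\item Two runs stopped after $m$ operations each read at most $2m$ entries of the seed. For such runs, a $2m$-wise independent table gives the same joint law as a fully independent one.
\end{itemize}
\end{remark}

\subsection{Lower Bound for Arbitrary Samplers}

Fix $M_2$ and the grid on which Assumption~\ref{a:score} is measured. Call a seeded sampler \emph{reproducible at error $\epsilon$} if
\[
\TV(\Law(\cA^s),p_\delta)\le10^{-4}\quad\text{and}\quad\PP(\cA^s\ne\cA^{s'})\le10^{-4}
\]
whenever $P$ satisfies Assumption~\ref{a:mom} and both $s$ and $s'$ are $\epsilon$-accurate for $P$. The sampler may query arbitrary points and times, adaptively.

\begin{theorem}\label{t:lower}
Let $d$ be sufficiently large, $M_2\ge9d$, $0<\epsilon\le1$ and $0<\delta\le\frac12$. Fix any grid with $h_k\le1$. If a seeded sampler is reproducible at error $\epsilon$ and makes at most $Q$ score evaluations in expectation on every oracle, then
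\[
\log\big(d(Q+1)\big)\ge c\,\epsilon\log^{3/2}d.
\]
\end{theorem}

Combining the two theorems gives the following.

\begin{corollary}
Let $\epsilon$ be a sufficiently small constant, let $M_2\ge9d$, and suppose that $\log M_2$ and $\log(1/\delta)$ are at most polynomial in $d$. On the grid \eqref{e:grid}, the least number of score evaluations with which a sampler can be reproducible at error $\epsilon$ is $\exp(\Theta(\log^{3/2}d))$.
\end{corollary}

\paragraph*{Discussion on Polynomial-Time Samplers.}
Theorem~\ref{t:upper} shows that polynomial time suffices at error $d^{-\theta}$, for every fixed $\theta>0$. Theorem~\ref{t:lower} shows that polynomially many evaluations require error $O(1/\sqrt{\log d})$. We do not determine the threshold between these two rates.

\subsection{Results for Sequential Models and Product Distributions}

A \emph{sequential model} is a law $\mu$ of $(x_1,\dots,x_n)$, $n\ge2$, accessed through queries that return the conditional law of $x_i$ given a chosen history $x_{<i}$. We consider two classes. In the \emph{discrete} class, each conditional law is supported on at most two integers. Larger alphabets are handled by writing symbols in binary. In the \emph{Gaussian} class, each conditional law is Gaussian, with an arbitrary mean and a prescribed variance that depends only on $i$. The law $\mathbf Q^s$ belongs to the Gaussian class.

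\begin{theorem}\label{t:seq}
For either class and every $W\ge1$, there is a seeded sampler such that $\cA^\mu\sim\mu$ for every model $\mu$, and
\[
\PP(\cA^\mu\ne\cA^{\mu'})\le5\,n^{C/W^2}H(\mu,\mu')\qquad\text{for all }\mu,\mu'.
\]
Its expected running time is $n^{O(W)}$. For a product distribution given by its marginals, the time is $e^{O(W)}n\log n$.

Conversely, let $n$ be large and $C_1\ge1$. Suppose that a sampler for the discrete class satisfies $\cA^\mu\sim\mu$ and $\PP(\cA^\mu\ne\cA^{\mu'})\le C_1H(\mu,\mu')$ for all $\mu,\mu'$, with at most $Q$ queries in expectation. Then $\log(n(Q+1))\ge cC_1^{-1}\log^{3/2}n$.
\end{theorem}

\begin{corollary}\label{c:round}
There is a random map $\mathsf R:\RR^d\to\ZZ^d$, computable in expected time $d\,e^{O(\sqrt{\log d})}$, such that for all $x,y$,
\[
\|\mathsf R(x)-x\|_\infty<1,\qquad\PP(\mathsf R(x)\ne\mathsf R(y))\lesssim\|x-y\|.
\]
Consequently, for $a,b\in(0,1)$, there is a polynomial-time seeded estimator of the mean of a distribution with covariance at most $I_d$ that uses $O(d^2/(a^2b^2))$ samples. Its Euclidean error is at most $a$ with probability at least $1-b$, and it returns the same vector on two independent data sets with probability at least $1-b$.
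\end{corollary}

Rounding coordinates independently gives $\sqrt d\,\|x-y\|$ in the first statement and $d^3$ samples in the second. The quadratic dependence on $d$ is optimal up to logarithmic factors \cite{HIKLY}.

\section{Proof sketches}

We describe the ideas here and give complete proofs in Appendices~\ref{s:ing}--\ref{s:score}.

\subsection{Upper bound (Theorems~\ref{t:upper} and~\ref{t:seq})}\label{s:sk1}

The analysis in \cite{CLL} shows that $\mathbf Q^s$ and $\mathbf Q^{s'}$ are $O(\epsilon)$ apart in Hellinger distance. So it is enough to couple sequential models.

\paragraph{Why deciding early is costly.}
Suppose that each coordinate is chosen by its own race. If the conditional laws at step $i$ are at distance $H_i$, the runs separate there with probability up to $2H_i$. These probabilities add, whereas \eqref{e:chain} controls $\sum_iH_i^2$. By the Cauchy--Schwarz inequality the loss is at most $\sqrt n$, and it has this order for Gaussian steps with equal small shifts.

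\paragraph{Weighted lists.}
We postpone every decision to the end. In place of one sample we keep a short random list with weights, whose expectation is the desired law. The weights depend continuously on the model, so squared Hellinger distances continue to add.

The lists must be shortened repeatedly. To shorten a distribution $\mu$, we let each atom $x$ ring at rate $\mu(x)$, using shared clocks, and give a ring at time $t$ the weight $g(\log t)/t$. The factor $1/t$ passes on relative changes of $\mu$ without amplifying them. The window $g$ has width $W$ and leaves $e^{O(W)}$ atoms. Its only cost is its Fisher information, which is $O(1/W^2)$.

\paragraph{Recursion.}
Shortening after every step would compound this cost $n$ times. We instead build a list for the first half of the coordinates, build a list for the second half after each of its entries, and shorten the result. Each coordinate then passes through only $O(\log n)$ shortenings. The loss is $(1+C/W^2)^{O(\log n)}$ and the work is $e^{O(W\log n)}$. One race on the final list selects the output.

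\subsection{Lower bound (Theorem~\ref{t:lower})}

\paragraph{Reduction to a tree.}
Random codes let us build data whose bits become visible one at a time as the noise decreases. A score evaluation then reads one transition probability in a binary tree. We make these probabilities independent and random.

\paragraph{Few queries confine a likelihood.}
Let $w_m$ be the conditional probability that the sampler passes through the depth-$m$ vertex of its output path, given the seed and everything outside the subtree of that vertex. A sampler making $Q$ queries enters at most $Q+1$ such subtrees. Hence the sequence $\log w_m$ has expected oscillation at most $\log(n(Q+1))$.

\paragraph{Reproducibility spreads it out.}
Reproducibility makes the law of the parameters along the output path nearly invariant under small random translations. By Bessel's inequality, it is then nearly invariant under most Haar-type translations of a certain larger size. Such a translation raises $\log w_m$ by about $\epsilon\sqrt{\log n}$ on one interval and leaves it fixed on another. So $\log w_m$ must already fluctuate by this amount on each of about $\log n$ scales. Oscillations on different scales add, which gives $\epsilon\log^{3/2}n$.

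\section{Conclusion}

An $L^2$-accurate score estimate and a second moment bound are enough to make generated samples reproducible, with no loss in the dimension. The number of score evaluations needed for this is $\exp(\Theta(\log^{3/2}d))$, and any fixed power of slack in the score error brings the cost down to a polynomial.

The main remaining question is whether the full trade-off in Theorem~\ref{t:seq} is optimal, and in particular whether polynomially many queries force a polynomial loss. The exponents in our running time are also large. It would be useful to know how much of the gain survives with one or two levels of recursion and very short lists.

\appendix

\section{Main Proof Ingredients}\label{s:ing}

A \emph{list} is a probability measure with finite support. We first construct the random lists used by the sampler, and then prove the lower bound for trees.

\subsection{Shortening a List}

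\begin{lemma}\label{l:thin}
Let $W\ge1$ and $K=160W^4e^W$. On any countable set $\Omega$ there is a random map $\Thin$ from lists to lists such that, for all lists $\mu,\mu'$:
\begin{enumerate}
\item $\EE\,\Thin(\mu)=\mu$;
\item $\EE|\supp\Thin(\mu)|\le K+|\supp\mu|/(4K)$;
\item $\EE H^2(\Thin(\mu),\Thin(\mu'))\le(1+C/W^2)H^2(\mu,\mu')$.
\end{enumerate}
Computing $\Thin(\mu)$ takes $O(K+|\supp\mu|)$ arithmetic operations and seed accesses in expectation.
\end{lemma}

\begin{proof}
\emph{Construction.} Put $B=160W^4$, $r^2=1-1/(2W^2)$, and
\[
g(v)=\frac2W\sin^2\Big(\frac{\pi v}W\Big)\one_{[0,W]}(v),\qquad f(t)=\frac{g(\log(t/B))}t.
\]
Then $f$ is supported on $[B,K]$, $\int f=1$, and $f\le2/(WB)$. Set $f(\infty)=0$. The seed is a Poisson process $\Pi$ on $\Omega\times(0,\infty)$ with unit rate on each line $\{x\}\times(0,\infty)$. Define
\[
M=\sum_{(x,\tau)\in\Pi}f(\tau/\mu(x)),\qquad\chi=(r-\sqrt M)_+,\qquad
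\Thin(\mu)=\frac{\sum_{(x,\tau)\in\Pi}f(\tau/\mu(x))\,\delta_x+\chi^2\mu}{M+\chi^2}.
\]
Only points with $\tau\le K\mu(x)$ are needed. Their expected number is $K$, which gives the running time.

\emph{Mean and size.} The rescaled times $\tau/\mu(x)$ form a unit-rate Poisson process, and their labels $x$ are i.i.d.\ with law $\mu$, independently of the times. Since $M$ and $\chi$ depend only on the times, conditioning on the times proves (1).

For $a>0$ we have $\EE e^{-aM}=\exp(-\int(1-e^{-af}))\le\exp(-a+\frac{a^2}2\int f^2)$. Since $\int f^2\le2/(WB)$, the Chernoff bound gives
\[
\zeta:=\PP(M<r^2)\le\exp\Big(-\frac{(1-r^2)^2}{2\int f^2}\Big)\le e^{-10W}\le\frac1{4K}.
\]
The term $\chi^2\mu$ is present only on this event, which proves (2).

\emph{Stability before normalization.} Let $u\in\ell^2(\Pi)$ have entries $\sqrt{f(\tau/\mu(x))}$, so that $\|u\|^2=M$. Define $u',M',\chi'$ from $\mu'$ in the same way, and write $H=H(\mu,\mu')$. For $a,b>0$ and $z=\log(a/b)$, the substitution $v=\log\tau$ gives
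\begin{align*}
\int_0^\infty\Big(\sqrt{f(\tau/a)}-\sqrt{f(\tau/b)}\Big)^2d\tau
&=a+b-2\sqrt{ab}\int\sqrt{g(v)g(v+z)}\,dv\\
&=(\sqrt a-\sqrt b)^2+\sqrt{ab}\,\big\|\sqrt g-\sqrt g(\cdot+z)\big\|_{L^2}^2.
\end{align*}
The last squared norm is at most $z^2\|(\sqrt g)'\|_{L^2}^2=\pi^2z^2/W^2$. Moreover,
\[
(\sqrt a-\sqrt b)^2=4\sqrt{ab}\,\sinh^2(z/4)\ge\sqrt{ab}\,z^2/4.
\]
So the integral is at most $(1+4\pi^2/W^2)(\sqrt a-\sqrt b)^2$. This also holds if $a$ or $b$ is zero. Taking $a=\mu(x)$ and $b=\mu'(x)$ and summing over $x$, we obtain
\begin{equation}\label{e:unnorm}
\EE\|u-u'\|^2\le(1+4\pi^2/W^2)H^2.
\end{equation}

\emph{Normalization.} Let $U=(u,\chi\sqrt\mu)\in\ell^2(\Pi)\oplus\ell^2(\Omega)$, and define $U'$ likewise. The list $\Thin(\mu)$ is obtained by squaring the entries of $U/\|U\|$ and adding those with the same label. Hence
\begin{equation}\label{e:norm}
H^2(\Thin(\mu),\Thin(\mu'))\le\Big\|\frac U{\|U\|}-\frac{U'}{\|U'\|}\Big\|^2\le\frac{\|U-U'\|^2}{\|U\|\,\|U'\|}.
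\end{equation}
Let $E=\{\min(M,M')<r^2\}$, so that $\PP(E)\le2\zeta$. Outside $E$, the right side of \eqref{e:norm} is at most $r^{-2}\|u-u'\|^2$. In all cases we have $\|U\|^2,\|U'\|^2\ge r^2/2\ge1/4$ and
\[
\|\chi\sqrt\mu-\chi'\sqrt{\mu'}\|\le|\chi-\chi'|+H\le\|u-u'\|+H.
\]
So on $E$ the right side of \eqref{e:norm} is at most $12\|u-u'\|^2+8H^2$.

Write $\|u-u'\|^2=\sum_{p\in\Pi}\phi(p)$, where $\phi\ge0$ is deterministic. Adding a point to $\Pi$ can only increase $M$ and $M'$. Therefore Mecke's formula gives
\[
\EE\big[\one_E\|u-u'\|^2\big]=\int\phi(p)\,\PP(\Pi\cup\{p\}\in E)\,dp\le2\zeta\,\EE\|u-u'\|^2.
\]
Together with \eqref{e:unnorm}, this bounds the expectation of \eqref{e:norm} by
\[
\big[(r^{-2}+24\zeta)(1+4\pi^2/W^2)+16\zeta\big]H^2\le(1+C/W^2)H^2.\qedhere
\]
\end{proof}

\subsection{Lists for a Gaussian and the Final Race}

\begin{lemma}\label{l:gauss}
There are random lists $G_m$, $m\in\RR$, supported on a common random arithmetic progression, such that
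\[
\EE G_m=\cN(m,1),\qquad\EE|\supp G_m|\le5,\qquad\EE H^2(G_m,G_{m'})\le5H^2(\cN(m,1),\cN(m',1)).
\]
\end{lemma}

\begin{proof}
Take independent variables $R_1\sim\chi_3$, $R_2\sim\chi_7$, $V_1$ uniform on $[-1,1]$, and $V_2$ with density $\frac{15}{16}(1-v^2)^2$ on $[-1,1]$. The variables $V_1$ and $V_2$ are distributed as a coordinate of a uniform unit vector in $\RR^3$ and $\RR^7$ respectively. Hence $(R_1V_1+R_2V_2)/\sqrt2\sim\cN(0,1)$.

Let $q$ be the density of this sum given $R_1,R_2$. It is an explicit piecewise polynomial. With $\lambda=\sqrt2R_1$ and an independent uniform $u\in[0,1]$, put
\[
G_m=\sum_{j\in\ZZ}\lambda\,q(\lambda(u+j)-m)\,\delta_{\lambda(u+j)}.
\]
The weights sum to one, because $q$ is a convolution with the uniform density on an interval of length $\lambda$. Averaging over $u$ gives the density $q(\cdot-m)$, and averaging further over $R_1,R_2$ gives $\cN(m,1)$. The number of atoms is at most $2+R_2/R_1$, whose mean is at most $2+\sqrt7$.

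The density of $R_2V_2/\sqrt2$ given $R_2$ has Fisher information $20/R_2^2$. Convolution does not increase $H$, so
\[
\EE_uH^2(G_m,G_{m'})=H^2\big(q(\cdot-m),q(\cdot-m')\big)\le5(m-m')^2/R_2^2.
\]
Let $z=(m-m')^2$. Since $\EE R_2^{-2}=1/5$, we get $\EE H^2(G_m,G_{m'})\le\min\{2,z\}\le10(1-e^{-z/8})$. The last expression equals $5H^2(\cN(m,1),\cN(m',1))$.
\end{proof}

The next lemma is standard \cite{KT,Hol,AS}.

\begin{lemma}\label{l:race}
Let $(E_x)$ be independent unit exponentials. For lists $\mu,\mu'$, let $X$ and $X'$ minimize $E_x/\mu(x)$ and $E_x/\mu'(x)$ respectively. Then $X\sim\mu$, $X'\sim\mu'$, and $\PP(X\ne X')\le2\TV(\mu,\mu')$.
\end{lemma}

\begin{proof}
The marginals follow from the law of a minimum of exponentials. For $x$ in both supports,
\[
\PP(X=X'=x)=\Big(\sum_y\max\Big\{\frac{\mu(y)}{\mu(x)},\frac{\mu'(y)}{\mu'(x)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu(x),\mu'(x)\}}{1+\TV(\mu,\mu')}.
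\]
Summing over $x$ gives $\PP(X=X')\ge(1-\TV)/(1+\TV)\ge1-2\TV$.
\end{proof}

\subsection{The Lower Bound on a Random Tree}

Index the internal vertices of a binary tree by strings $v\in\{\pm1\}^m$, $0\le m<n$. For a real array $\xi=(\xi_v)$, define a law on $\{\pm1\}^n$ by
\[
\mu_\xi(b)=\prod_{i=1}^n\kappa(b_i\xi_{b_{<i}}),\qquad\kappa(z)=\tfrac12+\tfrac14\tanh z\in\big[\tfrac14,\tfrac34\big].
\]
Let the pairs $(\xi_v,\xi'_v)$ be independent, each consisting of two jointly Gaussian standard variables with correlation $\rho=e^{-\beta^2/n}$.

Bounding KL by the $\chi^2$-divergence shows that the two transition laws at $v$ have divergence at most $(\xi_v-\xi'_v)^2/3$. The probability of reaching $v$ is independent of $(\xi_v,\xi'_v)$. Hence the chain rule gives
\begin{equation}\label{e:treekl}
\EE\,\KL(\mu_\xi\|\mu_{\xi'})\le\tfrac23n(1-\rho)\le\tfrac23\beta^2.
\end{equation}

\begin{proposition}\label{p:tree}
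Let $\eta=10^{-3}$ and $0<\beta\le\sqrt\eta$, and let $n$ be a sufficiently large power of $4$. Let $F(\xi,\omega)\in\{\pm1\}^n$ be computed by an algorithm with an independent seed $\omega$ that reads at most $Q$ entries of $\xi$ in expectation. Suppose that
\[
\textup{(i)}\ \ \EE_\xi\TV(\Law(F\mid\xi),\mu_\xi)\le\eta,\qquad
\textup{(ii)}\ \ \PP\big(F(\xi,\omega)\ne F(\xi',\omega)\big)\le\eta.
\]
Then $\log(n(Q+1))\ge c\beta\log^{3/2}n$.
\end{proposition}

\begin{proof}
\emph{Step 1: coordinates along the output path.} For a leaf $b$, put $z_i=b_i\xi_{b_{<i}}$. Let $\Xi$ consist of $\omega$, $b$, and the entries of $\xi$ off the path to $b$. Let $R$ be the law of $(z,\Xi)$ when $b$ is uniform and independent of $(\xi,\omega)$. Under $R$, the vector $z$ is standard Gaussian and independent of $\Xi$. Let $\nu$ be the law of $(z,\Xi)$ when $b=F(\xi,\omega)$. Then
\[
d\nu/dR=2^n\one\{F=b\}.
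\]
For a vertex $v$ of depth $m$, let $T_v$ be its subtree, including $v$, and put
\[
w(v)=\PP\big(F_{\le m}=v\mid\omega,\ (\xi_u)_{u\notin T_v}\big).
\]
Let $w_m=w(b_{\le m})$. Let $\mathcal F_m$ be generated by $\omega$, $b_{\le m}$, and the entries outside $T_{b_{\le m}}$. These $\sigma$-fields increase with $m$, and $\mathcal F_m$ involves $z$ only through $z_{\le m}$. On $\mathcal F_m$, the density of $\nu$ with respect to $R$ is $2^mw_m$.

Consider the event that the algorithm reads an entry in $T_v$ or outputs an extension of $v$. It is determined by $\omega$ and the entries outside $T_v$, and $w(v)=0$ off this event. At each depth, the expected number of such events is at most $Q+1$. Therefore
\[
\EE_\nu[1/w_m]=\EE_R\big[2^m\one\{w_m>0\}\big]\le Q+1.
\]
For an interval $I\subset\{1,\dots,n\}$, let $\osc(I)$ be the difference between the maximum and the minimum of $\log w_m$ over $m\in I$, and let $\operatorname{mid}(I)$ be their average. Since $w_m\le1$, Jensen's inequality gives
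\begin{equation}\label{e:oscup}
\EE_\nu\osc(\{1,\dots,n\})\le\EE_\nu\log\sum_{m=1}^n\frac1{w_m}\le\log(n(Q+1)).
\end{equation}

\emph{Step 2: $\nu$ has little mass at high frequencies.} Define
\[
\psi(z,\Xi)=\big(2^n\one\{F=b\}\gamma_n(z)\big)^{1/2}.
\]
Let $\hat\psi$ be its unitary Fourier transform in $z$. Then $\Sigma(d\kk)=\EE_\Xi|\hat\psi(\kk,\Xi)|^2d\kk$ is a probability measure, where $\EE_\Xi$ is taken under $R$.

The agreement probability in (ii) is $\sum_b\EE_\omega\langle\one_{F=b},\mathsf T_\rho\one_{F=b}\rangle$, where $\mathsf T_\rho$ is the Gaussian noise operator. This operator is a tensor product of positive semidefinite contractions. So each term can only increase if noise is applied only on the path to $b$.

Let $\phi_\varsigma$ be the density of $\cN(0,\varsigma I_n)$, where $\varsigma=(1-\rho^2)/\rho\ge2\beta^2/n$. The joint density of two $\rho$-correlated standard Gaussian vectors is
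\[
\frac{(2\pi)^{-n}}{(\rho\varsigma)^{n/2}}\exp\Big(-\frac{\|z-z'\|^2}{2\varsigma}-\frac{\|z\|^2+\|z'\|^2}{2(1+\rho)}\Big)
\le\rho^{-n/2}\sqrt{\gamma_n(z)\gamma_n(z')}\,\phi_\varsigma(z-z').
\]
By Plancherel's identity,
\[
1-\eta\le\rho^{-n/2}\,\EE_\Xi\iint\psi(z,\Xi)\psi(z',\Xi)\phi_\varsigma(z-z')\,dz\,dz'
\le e^{\beta^2/2}\int e^{-\beta^2\|\kk\|^2/n}\,\Sigma(d\kk).
\]
Since $\beta^2\le\eta$, the last integral is at least $1-\frac32\eta$. It follows that
\begin{equation}\label{e:freq}
\Sigma(\|\kk\|^2>n/\beta^2)\le3\eta.
\end{equation}

\emph{Step 3: translations on many scales.} Let $J=\lfloor\frac12\log_4n\rfloor$ and $S=\beta\sqrt{\eta J}$. Let $\mathcal I$ consist of the $4$-adic intervals of lengths $n,n/4,\dots,n/4^{J-1}$. For $I\in\mathcal I$ with consecutive quarters $I_1,\dots,I_4$, define
\[
x_I=\frac{4S}{|I|}(\one_{I_2}-\one_{I_4})\in\RR^n.
\]
These vectors are orthogonal, since each has sum zero and is constant on the quarters of its interval. Also $\|x_I\|^2=8S^2/|I|$. Bessel's inequality therefore gives
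\[
\sum_{I\in\mathcal I}|I|\langle\kk,x_I\rangle^2\le8S^2\|\kk\|^2.
\]
Let $\nu^I$ be the law of $(z-x_I,\Xi)$ under $\nu$, and let $\tau_I=\TV(\nu,\nu^I)$. Then
\[
\tau_I^2\le H^2(\nu,\nu^I)=\int|e^{i\langle\kk,x_I\rangle}-1|^2\,\Sigma(d\kk)\le\int\min\{4,\langle\kk,x_I\rangle^2\}\,\Sigma(d\kk).
\]
The weights $|I|/(nJ)$ sum to one. Using \eqref{e:freq}, we obtain
\begin{equation}\label{e:avg}
\sum_{I\in\mathcal I}\frac{|I|}{nJ}\,\tau_I^2\le12\eta+\frac{8S^2}{\beta^2J}=20\eta.
\end{equation}

\emph{Step 4: a translation moves $\log w_m$.} Fix $I$ and write $x=x_I$. The likelihood ratio of $\nu^I$ to $\nu$ on $\mathcal F_m$ is
\[
Y_m=\frac{w_m(z+x,\Xi)\,\gamma_m(z_{\le m}+x_{\le m})}{w_m(z,\Xi)\,\gamma_m(z_{\le m})}.
\]
Let $E_+$ be the event that some $Y_m$ exceeds $2$, and $E_-$ the event that some $Y_m$ is below $1/2$. Decomposing by the first such $m$ gives $\nu^I(E_+)\ge2\nu(E_+)$ and $\nu^I(E_-)\le\nu(E_-)/2$. Thus $\nu(E_+\cup E_-)\le3\tau_I$.

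For $m\in I_1$, translation by $x$ does not change $w_m$. Let $\bar z$ be the average of $z_i$ over $I_2$. Outside $E_+\cup E_-$, for every $m\in I_3$,
\[
\log w_m(z+x,\Xi)-\log w_m(z,\Xi)\ge\langle z_{\le m},x_{\le m}\rangle-\log2\ge S\bar z-1.
\]
If $b$ were drawn from $\mu_\xi$, the $z_i$ would be i.i.d.\ with density $2\kappa\gamma_1$. This density has second moment $1$ and mean $a=\frac12\int z\tanh z\,\gamma_1(z)\,dz>0$. Since $|I_2|\ge\sqrt n$, Chebyshev's inequality and (i) give $\nu(\bar z<a/2)\le2\eta$ for large $n$.

We may assume that $aS\ge4$. Otherwise $\beta\log^{3/2}n\lesssim\log n$ and the proposition is trivial. Put $\Delta_I=\operatorname{mid}(I_3)-\operatorname{mid}(I_1)$. With $\nu$-probability at least $1-3\tau_I-2\eta$, we have shown that
\[
\Delta_I(z+x,\Xi)-\Delta_I(z,\Xi)\ge aS/4.
\]
On this event, one of the two terms has absolute value at least $aS/8$. Their laws are within $\tau_I$ in total variation, so
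\begin{equation}\label{e:anti}
\nu(|\Delta_I|\ge aS/8)\ge\tfrac12-2\tau_I-\eta.
\end{equation}

\emph{Step 5: adding the scales.} Compare the maximum on one of $I_1,I_3$ with the minimum on the other. This gives $\osc(I)\ge\frac12(\osc(I_1)+\osc(I_3))+|\Delta_I|$. Also $\osc(I)\ge\frac12(\osc(I_2)+\osc(I_4))$. Averaging the two bounds,
\[
\osc(I)\ge\frac14\sum_{j=1}^4\osc(I_j)+\frac12|\Delta_I|.
\]
We iterate this over $\mathcal I$, and then use \eqref{e:anti}, \eqref{e:avg} and the Cauchy--Schwarz inequality:
\[
\EE_\nu\osc(\{1,\dots,n\})\ge\sum_{I\in\mathcal I}\frac{|I|}{2n}\,\EE_\nu|\Delta_I|
\ge\frac{aSJ}{16}\Big(\frac12-2\sqrt{20\eta}-\eta\Big)\ge\frac{a\sqrt\eta}{80}\,\beta J^{3/2}.
\]
Comparison with \eqref{e:oscup} proves the proposition.
\end{proof}

\section{Proofs for the Main Theorems}

\subsection{Proof of Theorem~\ref{t:seq}}

\paragraph*{The sampler.}
Split $\{1,\dots,n\}$ recursively into two intervals of nearly equal length. The resulting tree has height $\lceil\log_2n\rceil$. Give each node its own independent seed.

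For a node $I$ and a history $h$ of the coordinates before $I$, let $\mu_I^h$ be the conditional law of $x_I$. We define a random list $\hat\mu_I^h$ using only the seeds in the subtree of $I$.
\begin{itemize}
\item At a leaf, query $\mu_I^h$. In the discrete class, let $\hat\mu_I^h=\mu_I^h$. In the Gaussian class, use Lemma~\ref{l:gauss}, scaled to the prescribed variance.
\item If $I$ has left child $I_1$ and right child $I_2$, let
\[
\hat\mu_I^h=\Thin_I\Big(\sum_{x,y}\hat\mu_{I_1}^h(x)\,\hat\mu_{I_2}^{hx}(y)\,\delta_{(x,y)}\Big),
\]
where $\Thin_I$ is the map of Lemma~\ref{l:thin} with the seed of $I$.
\end{itemize}
The leaf seeds identify the possible values of each coordinate with $\ZZ$, in the same way for all models and histories. So we can take $\Omega=\ZZ^I$ for $\Thin_I$. The output is drawn from the root list by the race of Lemma~\ref{l:race}, with one more independent seed.

\paragraph*{The induction.}
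Let $A=1+C/W^2$ be the factor in Lemma~\ref{l:thin}. We claim that, for every node $I$ of height at most $j$, every fixed history $h$, and all models $\mu,\mu'$,
\begin{equation}\label{e:ind}
\EE\hat\mu_I^h=\mu_I^h,\qquad\EE|\supp\hat\mu_I^h|\le2K,\qquad
\EE H^2(\hat\mu_I^h,\hat\mu_I'^h)\le5A^jH^2(\mu_I^h,\mu_I'^h).
\end{equation}
At the leaves this is immediate or follows from Lemma~\ref{l:gauss}.

For the inductive step, omit $h$ from the notation. The seeds under $I_2$ are independent of those under $I_1$. We can therefore condition on the latter and apply the induction hypothesis at each history $x$. This proves the first claim. It also shows that the argument of $\Thin_I$ has at most $4K^2$ atoms in expectation, so Lemma~\ref{l:thin}(2) proves the second.

For the third claim, Lemma~\ref{l:thin}(3), the chain rule \eqref{e:chain} and the induction hypothesis give
\begin{equation}\label{e:step}
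\EE H^2(\hat\mu_I,\hat\mu'_I)\le5A^j\Big(H^2(\mu_{I_1},\mu'_{I_1})+\EE\sum_x\sqrt{\hat\mu_{I_1}(x)\hat\mu'_{I_1}(x)}\,\phi(x)\Big),
\end{equation}
where $\phi(x)=H^2(\mu_{I_2}^x,\mu_{I_2}'^x)\ge0$. Since the lists are unbiased,
\begin{equation}\label{e:aff}
\EE\sum_x\sqrt{\hat\mu_{I_1}(x)\hat\mu'_{I_1}(x)}\,\phi(x)\le\int\phi\,\sqrt{d\mu_{I_1}d\mu'_{I_1}}.
\end{equation}
In the discrete class, \eqref{e:aff} is the Cauchy--Schwarz inequality for each $x$. In the Gaussian class, it follows from $\sqrt{ab}\le\frac12(qa+b/q)$ with $q=(d\mu'_{I_1}/d\mu_{I_1})^{1/2}(x)\in(0,\infty)$. Substituting \eqref{e:aff} into \eqref{e:step} and using \eqref{e:chain} once more proves \eqref{e:ind}.

Let $\hat\mu,\hat\mu'$ be the root lists. By Lemma~\ref{l:race}, the output has law $\EE\hat\mu=\mu$, and
\[
\PP(\cA^\mu\ne\cA^{\mu'})\le2\,\EE H(\hat\mu,\hat\mu')\le2\sqrt5\,A^{\lceil\log_2n\rceil/2}H(\mu,\mu')\le5n^{C/W^2}H(\mu,\mu').
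\]

\paragraph*{Running time.}
A call at $I$ makes one call at $I_1$, and one call at $I_2$ for each atom returned by the first call. Its own expected work is $O(K^2|I|)$, including the handling of labels, plus $O(Kn)$ to pass on histories. By the independence used above, the worst-case expected cost at height $j$ satisfies
\[
c_j\le(1+2K)c_{j-1}+O(K^2n).
\]
Since $\log K=O(W)$, the total is $n^{O(W)}$. For a product distribution the lists do not depend on histories. Each node is then computed once, and the total is $O(K^2n\log n)$.

\paragraph*{The converse.}
By padding with constant coordinates, we may assume that $n$ is a power of $4$. Run the sampler on $\mu_\xi$ and take $\beta=10^{-3}/C_1$. Each query reads one entry of $\xi$. Condition (i) of Proposition~\ref{p:tree} holds because the sampler is exact. Condition (ii) holds because \eqref{e:treekl} gives $C_1\EE H(\mu_\xi,\mu_{\xi'})\le C_1\beta$. The proposition now gives the stated bound. \qed

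\subsection{Proof of Theorem~\ref{t:upper}}

Let $\mathbf P$ be the law of $(x_{t_N},\dots,x_{t_0})$ under the forward process. We use the following bound of \cite{CLL}. Under Assumptions~\ref{a:score} and~\ref{a:mom}, on the grid \eqref{e:grid} with a sufficiently large constant in $N$,
\begin{equation}\label{e:cll}
\KL(\mathbf P\|\mathbf Q^s)\lesssim(d+M_2)e^{-T}+\epsilon^2+\frac{d^2(T+\log(1/\delta))^2}N\lesssim\epsilon^2.
\end{equation}
In the smooth case the same bound holds on the modified grid, with $\log L$ in place of $\log(1/\delta)$. The theorems in \cite[Sections 2.2 and 2.3]{CLL} state these bounds for the last marginal. Their proofs \cite[Appendices C and D]{CLL} bound $\KL(p_T\|\gamma_d)$ plus the sum of the expected one-step divergences, and this sum equals $\KL(\mathbf P\|\mathbf Q^s)$ by the chain rule.

Apply Theorem~\ref{t:seq} to $\mathbf Q^s$ and output $y_0$. A conditional query needs at most one score evaluation, which proves (1). The accuracy in (2) follows from \eqref{e:cll}.

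The laws $\mathbf P$ and $\mathbf P'$ are obtained from $p_\delta$ and $p'_\delta$ by the same forward kernels, so $H(\mathbf P,\mathbf P')=H(p_\delta,p'_\delta)$. By the triangle inequality and \eqref{e:cll},
\[
H(\mathbf Q^s,\mathbf Q^{s'})\le C\epsilon+H(p_\delta,p'_\delta).
\]
The disagreement bound follows from Theorem~\ref{t:seq}. \qed

\subsection{Proof of Theorem~\ref{t:lower}}

We may assume that $\epsilon\ge1/\log d$, since the claim is trivial otherwise. Let $n$ be the largest power of $4$ with $n^5\le d$, and let $\beta=\epsilon/300$. The following lemma is proved in Appendix~\ref{s:score}.

\begin{lemma}\label{l:embed}
There are distributions $P^b$ on $\RR^d$, $b\in\{\pm1\}^n$, with second moments at most $9d$, such that the following hold. Write $p_t^b$ for the OU evolution of $P^b$, and put $p_t^\xi=\sum_b\mu_\xi(b)p_t^b$.
\begin{enumerate}
\item For $1\le t\le\frac52$, there is a map $\hat b_t:\RR^d\to\{\pm1\}^n$ with $\PP_{y\sim p_t^b}(\hat b_t(y)\ne b)\le e^{-cn^2}$ for all $b$.
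\item There is an estimate $s^\xi(y,t)$, each evaluation of which reads one entry of $\xi$, such that for all $b$, $\xi$ and $t\ge1$,
\[
\EE_{y\sim p_t^b}\|s^\xi(y,t)-\nabla\log p_t^\xi(y)\|^2\le e^{-cn^2-t/2}.
\]
\end{enumerate}
\end{lemma}

Draw $\xi,\xi'$ as in Proposition~\ref{p:tree}, and draw $u$ uniformly from $[1,2]$. Take the data distribution $P=p_u^\xi$, which satisfies Assumption~\ref{a:mom}, and the estimates
\[
s(y,t)=s^\xi(y,u+t),\qquad s'(y,t)=s^{\xi'}(y,u+t).
\]
We first show that both are usually $\epsilon$-accurate for $P$. The de Bruijn identity for two OU evolutions states that
\[
\frac d{dt}\KL(p_t^\xi\|p_t^{\xi'})=-\frac12\EE_{p_t^\xi}\|\nabla\log p_t^\xi-\nabla\log p_t^{\xi'}\|^2.
\]
By data processing, the integral of this expectation over $t\ge1$ is at most $2\KL(\mu_\xi\|\mu_{\xi'})$. Let
\[
\phi(t)=\EE_{p_t^\xi}\big[\|s^\xi(y,t)-\nabla\log p_t^\xi(y)\|^2+\|s^{\xi'}(y,t)-\nabla\log p_t^\xi(y)\|^2\big].
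\]
Lemma~\ref{l:embed}(2) and the triangle inequality give $\int_1^\infty\phi\le4\KL(\mu_\xi\|\mu_{\xi'})+e^{-cn^2}$.

The random shift $u$ converts this integral into a bound on the given grid. Since $h_k\le1$, the steps ending in any interval of length one have total length at most $2$. Hence $\EE_u\sum_kh_k\phi(u+t_k)\le2\int_1^\infty\phi$. By \eqref{e:treekl},
\[
\EE\sum_kh_k\phi(u+t_k)\le\tfrac{16}3\beta^2+2e^{-cn^2}\le6\beta^2<10^{-4}\epsilon^2.
\]
By Markov's inequality, both estimates are $\epsilon$-accurate for $P$ with probability at least $1-10^{-4}$.

Now define $F=\hat b_{u+\delta}(\cA^s(\omega))$, with seed $(\omega,u)$. It reads at most $Q$ entries of $\xi$ in expectation. By reproducibility and Lemma~\ref{l:embed}(1), the left sides of conditions (i) and (ii) in Proposition~\ref{p:tree} are both at most $2\cdot10^{-4}+e^{-cn^2}\le10^{-3}$. Therefore $\log(n(Q+1))\ge c\epsilon\log^{3/2}n$. Since $d^{1/5}/4\le n\le d$, the theorem follows. \qed

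\subsection{Proof of Corollary~\ref{c:round}}

For $t\in\RR$, let $\mu_t(j)=\cos^2(\pi(t-j)/2)$ for integers $j$ with $|t-j|<1$. This is a list with at most two atoms. The curve $t\mapsto\sqrt{\mu_t}$ in $\ell^2(\ZZ)$ is continuous and has speed $\pi/2$. So \eqref{e:chain} gives
\[
H\Big(\bigotimes_i\mu_{x_i},\bigotimes_i\mu_{y_i}\Big)\le\frac\pi2\|x-y\|.
\]
Let $\mathsf R(x)$ be the output of Theorem~\ref{t:seq} on $\bigotimes_i\mu_{x_i}$, with $W=1+\sqrt{\log d}$. This proves the first statement.

Let $\bar x$ be the mean of $m$ samples, and output $\lambda\mathsf R(\bar x/\lambda)$ with $\lambda=a/(2\sqrt d)$. Rounding moves $\bar x$ by at most $a/2$. By Chebyshev's inequality, the total error exceeds $a$ with probability at most $4d/(ma^2)$. Two independent empirical means are at expected distance at most $\sqrt{2d/m}$, so the outputs differ with probability $O(d/(a\sqrt m))$. Both probabilities are at most $b$ when $m\ge Cd^2/(a^2b^2)$. \qed

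\section{Lemmas for Computing Score Functions}\label{s:score}

This section proves Lemma~\ref{l:embed}. Put $D=n^4$. Since $n$ is large, factors $e^{O(n)}$ can be absorbed into $e^{-cn^2}$ by decreasing $c$. We start with a form of the channel resolvability threshold \cite{HV}.

\begin{lemma}\label{l:code}
For each $\tau\in[3,4]$, there is a distribution $\pi$ on the ball of radius $3\sqrt D$ in $\RR^D$ whose OU evolution satisfies
\[
\TV(\pi_t,\gamma_D)\le e^{-cn^2}\ \text{ for }t\ge\tau+\tfrac1{4n},\qquad
\TV(\pi_t,\gamma_D)\ge1-e^{-cn^2}\ \text{ for }t\le\tau-\tfrac1{4n}.
\]
\end{lemma}

\begin{proof}
By data processing, it suffices to treat the two times $t_\pm=\tau\pm1/(4n)$. Let $I(t)=-D\log\sigma_t$, and let $\pi$ be uniform on $M=\lceil e^{I(\tau)}\rceil$ independent standard Gaussian points $c_1,\dots,c_M$. We have $M\le e^{D/30}$ and $\PP(\|c_1\|>3\sqrt D)\le e^{-2D}$, so the support condition holds with high probability.

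The likelihood ratio $\Lambda=\pi_t/\gamma_D$ is
\[
\Lambda(y)=\frac1M\sum_{l=1}^Me^{\imath(c_l,y)},\qquad
\imath(c,y)=I(t)+\frac{\|y\|^2}2-\frac{\|y-\alpha_tc\|^2}{2\sigma_t^2}.
\]
Under the joint law $c\sim\gamma_D$, $y\sim\cN(\alpha_tc,\sigma_t^2I_D)$, both $\|y\|^2$ and $\|y-\alpha_tc\|^2/\sigma_t^2$ are $\chi^2_D$. Choose $a=c'n^3$ with $c'$ small enough that $|I(t_\pm)-\log M|\ge2a$. The $\chi^2$ tail bound gives
\[
\PP(|\imath-I(t)|\ge a)\le4e^{-ca^2/D}\le e^{-cn^2}.
\]

At $t_+$, split the terms of $\Lambda$ according to whether $\imath\le\log M-a$. For each $y$, the part satisfying this inequality has variance at most $e^{-a}$ over the choice of the points. The other part has mean at most $e^{-cn^2}$ when $y\sim\gamma_D$. Since $\EE\Lambda(y)=1$ for each $y$,
\[
\EE\int|\Lambda-1|\,d\gamma_D\le e^{-a/2}+2e^{-cn^2}.
\]
At $t_-$, the term of the point that generated $y$ shows that $\EE\,\pi_t(\Lambda<e^a)\le e^{-cn^2}$. On the other hand, $\gamma_D(\Lambda\ge e^a)\le e^{-a}$. By Markov's inequality, some choice of the points has all the required properties.
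\end{proof}

\paragraph*{Proof of Lemma~\ref{l:embed}.}
Let $\pi^i$ be given by Lemma~\ref{l:code} for $\tau_i=4-i/n$, $i=1,\dots,n$. Under $P^b$, there are $n$ independent blocks of dimension $D$. Block $i$ has law $\pi^i$ if $b_i=1$ and law $\gamma_D$ if $b_i=-1$. The remaining $d-nD$ coordinates are independent standard Gaussians. Their scores are known exactly, and we omit them.

Write $\Lambda_i=\pi_t^i(y_i)/\gamma_D(y_i)$, and let the $i$th entry of $\hat b=\hat b_t(y)$ be $1$ if $\Lambda_i\ge1$ and $-1$ otherwise. If $t\le\tau_i-1/(4n)$, then $\zeta:=\int\min\{\pi_t^i,\gamma_D\}\le e^{-cn^2}$. Both $\pi_t^i(\Lambda_i\le\zeta^{-1/2})$ and $\gamma_D(\Lambda_i\ge\zeta^{1/2})$ are at most $\zeta^{1/2}$. Hence, for $y\sim p_t^b$,
\begin{equation}\label{e:visible}
b_i\log\Lambda_i\ge cn^2\quad\text{with probability at least }1-e^{-cn^2}.
\end{equation}
For $t\le5/2$ this applies to every $i$, which proves (1).

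\emph{The estimate.} Under $p_t^\xi$, the posterior weight of a string $b'$ is proportional to $\mu_\xi(b')\prod_{i:b'_i=1}\Lambda_i$. Let $r_i$ be the posterior probability that the $i$th bit equals $1$. Block $i$ of the true score is
\[
-y_i+r_i\nabla\log\Lambda_i.
\]
Let $j$ be an index for which $\tau_j$ is closest to $t$, and put $q=\kappa(\xi_{\hat b_{<j}})$. Define $s^\xi$ by the same formula, with $r_i$ replaced by
\[
\hat r_i=\one\{\hat b_i=1\}\quad(i<j),\qquad\hat r_j=\frac{q\Lambda_j}{q\Lambda_j+1-q},\qquad\hat r_i=0\quad(i>j).
\]
This reads one entry of $\xi$. Let $e_i=|r_i-\hat r_i|\,\|\nabla\log\Lambda_i\|$ be the error in block $i$. We have $\nabla\log\Lambda_i=(\alpha_tm_i-\alpha_t^2y_i)/\sigma_t^2$, where $m_i$ is a posterior mean under $\pi^i$. So for $t\ge1$,
\begin{equation}\label{e:growth}
e_i\le\|\nabla\log\Lambda_i\|\lesssim e^{-t/2}(\|y_i\|+\sqrt D).
\end{equation}
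Fix $b$ and let $y\sim p_t^b$. With probability at least $1-e^{-cn^2}$, every block satisfies $\|y_i\|\le5\sqrt D$.

\emph{Blocks with $i>j$.} Here $t\ge\tau_i+1/(2n)$. Put $h=1/(4n)$. Differentiating the OU transition kernel for time $h$ gives
\[
\int\|\nabla(\pi_t^i-\gamma_D)\|\le\frac{\sqrt D}{\sigma_h}\int|\pi_{t-h}^i-\gamma_D|\le e^{-cn^2}.
\]
Also $\nabla\Lambda_i=\nabla(\pi_t^i-\gamma_D)/\gamma_D+y_i(\Lambda_i-1)$. By Markov's inequality,
\begin{equation}\label{e:hidden}
|\Lambda_i-1|+\|\nabla\log\Lambda_i\|\le e^{-cn^2}
\end{equation}
with probability at least $1-e^{-cn^2}$ under $\gamma_D$. The same holds under $\pi_t^i$, which is within $e^{-cn^2}$ of $\gamma_D$ in total variation. On this event $e_i\le e^{-cn^2}$.

\emph{Blocks with $i\le j$.} For $i<j$ we have $t\le\tau_i-1/(2n)$, so \eqref{e:visible} applies. Work on the event that the bound in \eqref{e:visible} holds for all $i<j$ and \eqref{e:hidden} holds for all $i>j$. Then $\hat b_{<j}=b_{<j}$.

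If $b'_{<j}\ne b_{<j}$, replacing this prefix by $b_{<j}$ multiplies the posterior weight of $b'$ by at least $3^{-n}e^{cn^2}$. The replacement is at most $2^n$-to-one, so such strings have total posterior probability at most $e^{-cn^2}$. Among the other strings, \eqref{e:hidden} shows that the odds of $b'_j=1$ are $q\Lambda_j/(1-q)$, up to a factor $1\pm e^{-cn^2}$. Hence $|r_i-\hat r_i|\le e^{-cn^2}$ for every $i\le j$. By \eqref{e:growth}, $e_i\le e^{-cn^2}$ whenever $\|y_i\|\le5\sqrt D$.

We have shown that $e_i\le e^{-cn^2}$ for all $i$, outside an event of probability at most $e^{-cn^2}$. The Cauchy--Schwarz inequality and \eqref{e:growth} now give
\[
\EE e_i^2\le e^{-cn^2}\,\EE e_i+e^{-cn^2/2}(\EE e_i^4)^{1/2}\le e^{-c'n^2-t/2}.
\]
Summing over $i$ proves (2). \qed

\end{document}
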